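\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\K}{{\cal K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{Feasibility of Perfect Secrecy in Key Agreement by Public Discussion from Regular and Generic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when key agreement can meet Shannon's secrecy condition exactly. Alice, Bob and Eve observe independent samples of a known finite source $(X,Y,Z)$, and Alice and Bob talk in public. Alice's key must be uniform and exactly independent of Eve's view, and Bob's key must equal it with probability tending to one. We solve the feasibility problem for regular sources, in which $X$ and $Z$ have alphabets of equal size and certain rank conditions hold. For these sources, perfect secrecy is impossible if and only if the normalized matrix slices of the distribution have a common block triangular form with symmetric positive definite diagonal blocks. Otherwise two messages give a positive key rate. For rational regular sources the condition can be tested in polynomial time, although the number of samples needed is unbounded even for binary alphabets. We also study generic sources. If $X$ and $Y$ each take $d\ge3$ values, then Lebesgue-almost every source yields perfectly secret keys at a positive rate when $Z$ takes at most $\max\{d,\ 3d/2-\log_2 d-5\}$ values, and almost no source does when $Z$ takes at least $2d-1$ values. In the first range, the ordinary secret-key capacity is therefore positive for almost every source.
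\end{abstract}

\section{Introduction}
\noindent{\bf Background and Related Works.}
Shannon's secrecy condition \cite{Shannon} is an equality: the adversary's view is independent of the secret. Most later work relaxes it to an inequality. Iwamoto, Ohta and Shikata \cite{IOS} compared the relaxations for encryption and key agreement, in a model that allows errors between the honest parties. Several relaxations turned out to agree with composable security, while two were strictly stronger. At zero leakage, these secrecy measures all vanish together. In the key agreement model of \cite{IOS} the adversary learns nothing from the correlated randomness, and zero leakage is then easy to reach. We ask whether it remains attainable when the resource leaks.

The standard setting for this question is the source model of Maurer \cite{Maurer} and of Ahlswede and Csisz\'ar \cite{AC}, in which Eve holds a third variable $Z$. There, weak secrecy can be upgraded to strong secrecy without loss of rate \cite{MW}. Orlitsky and Wigderson \cite{OW} showed that two messages suffice for a positive rate, and Gohari, G\"unl\"u and Kramer \cite{GGK} gave a positivity criterion in terms of Chernoff information. The criteria in both works quantify over all block lengths. Pauwels, Gisin and Renner \cite{PGR} recently showed that the rate can vanish even for a source that requires secrecy to create. These results concern leakage that tends to zero.

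For leakage that equals zero, a rank condition is known to decide whether some randomized function of $X$ is independent of $Z$ and correlated with $Y$ \cite{BY,CMM,RG}. This settles the case in which only Alice speaks. The answer is negative whenever the matrix $P_{XZ}$ is square and nonsingular, however noisy Eve's observation is. To our knowledge, the interactive case has not been characterized for such sources.

\medskip
\noindent{\bf Our Contributions.}
We show that interaction changes the answer. As in \cite{IOS}, secrecy is required of Alice's key and agreement-errors are allowed. Let $C_0(P)$ be the supremum of the key rates achievable with zero leakage and vanishing error.
\begin{enumerate}
\item[(i)] We characterize $C_0(P)=0$ for regular sources (Theorem \ref{thm:main}). These have $|\X|=|\Z|$, and they include all such sources for which $P_{XZ}$ and the slices $P(\cdot,y,\cdot)$ are nonsingular and $P_{XY}$ has rank $|\X|$. The criterion involves one copy of the source and, for rational probabilities, can be tested in polynomial time. It covers protocols with any number of samples and rounds.
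\item[(ii)] The main step is a theorem on matrices (Theorem \ref{thm:matrix}). Take real matrices that sum to the identity. Suppose that, for every $n$, each combination of their $n$-fold tensor products with coefficients in the open right half-plane is nonsingular. Then every irreducible block of the tuple is symmetric in a suitable basis.
\item[(iii)] For $|\X|=|\Y|=d\ge3$, almost every source has $C_0(P)>0$ if $|\Z|\le\max\{d,\ 3d/2-\log_2d-5\}$, and almost every source has $C_0(P)=0$ if $|\Z|\ge2d-1$. Theorem \ref{thm:generic} also treats unequal alphabets. The positive part appears to be new even for the ordinary secret-key capacity. For example, it applies to almost every ternary source near the one with $X=Y=Z$.
\end{enumerate}

\medskip
\noindent{\bf Other Works Related.}
Keys with zero leakage and zero error have been studied for multiterminal graphical and hypergraphical sources \cite{NN,MCS}. In quantum information, distillability is understood for states whose rank is at most the larger local rank \cite{CD}, a restriction analogous to $|\Z|\le|\X|$.

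Spaces of matrices with real spectra go back to Lax \cite{Lax}, and real spectra alone do not force symmetry. The closest result to Theorem \ref{thm:matrix} is due to Vol\v{c}i\v{c} \cite{Volcic}. He gives a block triangular form for pencils that keep full rank when matrices of every size from a half-plane are substituted for the variables. Our hypothesis allows only scalar coefficients. Most of our proof shows that tensor powers of the tuple can simulate matrix coefficients, and the last step is a separation argument in the spirit of his theorem. The simulation borrows the penalty gadgets of Hamiltonian complexity \cite{KKR,CM}.

The negative part of (iii) adapts a genericity argument of Cubitt, Chen and Harrow \cite{CCH}. For $|\Z|>|\X|$, the positive part uses the classical $K$-theoretic method of \cite{Adams,Atiyah}. See \cite{FFL} for related results on real matrices of low rank.

\medskip
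\noindent{\bf Organization.}
Section II gives the model and reduces feasibility to a bilinear equation. Section III treats regular sources, and Section IV proves the matrix theorem. Section V treats generic sources, and Section VI concludes. The appendices contain standard facts and two auxiliary proofs.

\medskip
\noindent{\bf Notation.}
All alphabets are finite. We regard $P_{XY}$ and $P_{XZ}$ as matrices with rows indexed by $\X$, and $P_X$ as a column vector. Bold letters such as $\by$ denote sequences, $\one$ is the all-ones column, and $\ii=\sqrt{-1}$. For a source $P=P_{XYZ}$, the {\it slice} $M_y$ is the $\X\times\Z$ matrix with entries $P(x,y,z)$. For $\by\in\Y^n$ and $\beta:\Y^n\to\C$, we put
\[
M_{\by}:=M_{y_1}\otimes\cdots\otimes M_{y_n},\qquad M_\beta:=\sum_{\by}\beta(\by)M_{\by}.
\]
The same convention applies to other tuples of matrices indexed by $\Y$. Inequalities between functions are pointwise.

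\section{Key Agreement: Protocol Execution and Security Formalizations}
\subsection{Protocol Execution}
A resource draws $n$ independent samples from $P$ and gives $X^n$, $Y^n$ and $Z^n$ to Alice, Bob and Eve, respectively. Everyone knows $P$. Alice and Bob have independent private randomness with arbitrary distributions. They exchange finitely many messages from finite alphabets over an authenticated channel, and Eve reads the transcript $T$. They then output keys $K_A,K_B\in\K$.

We use the usual rectangle property of protocols. There are nonnegative functions $a_{t,k}$ and $b_{t,k'}$ such that
\begin{equation}\label{eq:rect}
\Pr\{T=t,K_A=k,K_B=k'\mid \bx,\by,\bz\}=a_{t,k}(\bx)\,b_{t,k'}(\by).
\end{equation}
Here $a_{t,k}(\bx)$ is the probability that Alice, on receiving Bob's messages in $t$, sends her messages in $t$ and outputs $k$. The function $b_{t,k'}$ is defined likewise.

\subsection{Definition of Security}
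\begin{definition}
A protocol is {\it $(\delta,0)$-secure} if $\Pr\{K_A\ne K_B\}\le\delta$ and $K_A$ is uniform on $\K$ and independent of $(T,Z^n)$. The {\it perfect-secrecy capacity} $C_0(P)$ is the supremum of $\liminf_n\frac1n\log|\K_n|$ over sequences of $(\delta_n,0)$-secure protocols on $n$ samples with $\delta_n\to0$.
\end{definition}

Such a protocol is composably secure with error $\delta$, since replacing $K_B$ by $K_A$ gives exactly the ideal distribution. A one-time pad with key $K_A$ has Shannon's perfect secrecy and decryption-error at most $\delta$.

The ordinary secret-key capacity $C(P)$ is defined with the weaker secrecy requirement $\log|\K_n|-H(K_A\mid T,Z^n)\to0$. Thus $C_0(P)\le C(P)$.

\subsection{Witnesses}
\begin{definition}
A {\it witness of length $n$} consists of a real row vector $u$ indexed by $\X^n$ and a function $b\ge0$ on $\Y^n$ such that
\[
uM_b=0,\qquad\text{and}\qquad b(\by)\,uM_{\by}\one\ne0\ \text{ for some }\by.
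\]
\end{definition}

A complex $u$ serves equally well, because its real or imaginary part then gives a witness. The next proposition is a zero-leakage counterpart of the theorem of \cite{OW}. Its third part is the known rank condition \cite{BY,CMM,RG}.

\begin{proposition}\label{prop:wit}
For every source $P$, the following hold.
\begin{enumerate}
\item A $(\delta,0)$-secure protocol on $n$ samples with $\delta<1-1/|\K|$ exists if and only if there is a witness of length $n$.
\item $C_0(P)>0$ if and only if there is a witness. In that case two messages achieve a positive rate with exponentially small error.
\item If only Alice speaks, a positive rate is achievable if and only if some column of $P_{XY}$ lies outside the column space of $P_{XZ}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Given a $(\delta,0)$-secure protocol, use (\ref{eq:rect}) to define
\[
b_t:=\sum_k b_{t,k},\qquad u_{t,k}:=a_{t,k}-\frac1{|\K|}\sum_{k'}a_{t,k'}.
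\]
Uniformity and independence of $K_A$ give $u_{t,k}M_{b_t}=0$. Moreover,
\[
\Pr\{K_A=K_B\}-\frac1{|\K|}=\sum_{t,k,\by}b_{t,k}(\by)\,u_{t,k}M_{\by}\one.
\]
If $\delta<1-1/|\K|$, some term is nonzero. Since $b_t\ge b_{t,k}\ge0$, the corresponding pair $(u_{t,k},b_t)$ is a witness.

Conversely, scale a witness so that $|u|\le1$ and $b\le1$. Bob announces a bit $F$ that equals $1$ with probability $b(Y^n)$. Alice draws $S\in\{\pm1\}$ with mean $u(X^n)$ if $F=1$, and with mean $0$ otherwise. Then
\[
\mathbb E[S\,1_{\{F=1,Z^n=\bz\}}]=(uM_b)(\bz)=0,\qquad
\mathbb E[S\,1_{\{F=1,Y^n=\by\}}]=b(\by)\,uM_{\by}\one.
\]
Hence $S$ is uniform and independent of $(F,Z^n)$, but it is not independent of $(F,Y^n)$. Bob can guess $S$ with probability above $1/2$, which proves 1).

To obtain a positive rate, repeat this on $N$ blocks, with all flags sent in one message. The channel from $c\in\{\pm1\}$ to $(cS,F,Y^n)$ has capacity at least $I(S;F,Y^n)>0$. Take a code for it with positive rate and exponentially small error. Alice draws a uniform key and sends its codeword multiplied componentwise by $(S_1,\ldots,S_N)$, and Bob decodes. The pad is uniform and independent of the key, the flags and Eve's samples. So the key is independent of Eve's view, which proves 2).

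If only Alice speaks, then $b_t\equiv1$. Conversely, a witness with $b\equiv1$ needs no flag. Such a witness of length $n$ exists exactly when the column space of $P_{XY}^{\otimes n}$ is not contained in that of $P_{XZ}^{\otimes n}$. Containment for $n=1$ implies containment for all $n$, which proves 3).
\end{IEEEproof}

Bob's weights $b$ are probabilities up to scaling. The next lemma shows that complex weights can be used in their place.

\begin{lemma}\label{lem:complex}
Suppose that $\beta:\Y^n\to\C$ satisfies $\re\beta>0$, and that a complex row vector $u$ satisfies $uM_\beta=0$ and $uP_{XY}^{\otimes n}\ne0$. Then $C_0(P)>0$.
\end{lemma}
\begin{IEEEproof}
Write $\beta=p\,(1+\ii\theta)$ with $p>0$ and $\theta$ real. On $N$ blocks, put $\theta_j:=\theta(\by_j)$ and define
\begin{align*}
b(\by_1,\ldots,\by_N)&:=\sum_{j\ne k}\beta(\by_j)\overline{\beta(\by_k)}\prod_{l\ne j,k}p(\by_l)\\
&\phantom{:}=\Bigl(\Bigl|\sum_j(1+\ii\theta_j)\Bigr|^2-\sum_j(1+\theta_j^2)\Bigr)\prod_l p(\by_l).
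\end{align*}
The bracket is at least $N^2-N(1+\max\theta^2)$, so $b>0$ for large $N$. By the first expression, $M_b$ is a sum of tensor products, each having a factor $M_\beta$. Hence $u^{\otimes N}M_b=0$. Since $u^{\otimes N}P_{XY}^{\otimes nN}\ne0$, we obtain a witness.
\end{IEEEproof}

\section{Regular Sources: Characterization of Perfect Secrecy}
\subsection{Equivalence}
Suppose that $|\X|=|\Z|=d$ and that $P_{XZ}$ is nonsingular. The {\it normalized slices} are
\[
A_y:=M_yP_{XZ}^{-1},\qquad\text{so that}\qquad \sum_yA_y=I.
\]
For a word $w=y_1\cdots y_k$ over $\Y$, let $A[w]:=A_{y_1}\cdots A_{y_k}$, and let $\tilde w$ be the reversed word. The empty word gives $I$.

\begin{definition}
A source is {\it regular} if $|\X|=|\Z|=d$, the matrix $P_{XZ}$ and all slices $M_y$ are nonsingular, and the vectors $A[w]P_X$ span $\R^d$.
\end{definition}

The columns of $P_{XY}$ are the vectors $A_yP_X$. So the last condition holds whenever $P_{XY}$ has rank $d$. By Proposition \ref{prop:wit}, a regular source never yields a positive rate when only Alice speaks.

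\begin{theorem}\label{thm:main}
For a regular source $P$, the following are equivalent.
\begin{enumerate}
\item[(a)] $C_0(P)=0$.
\item[(b)] In some basis of $\R^d$, all $A_y$ are block upper triangular, with the same block sizes and with symmetric positive definite diagonal blocks.
\item[(c)] For every $y$, the matrix $\bigl(\tr(A[\tilde v]A_yA[w])\bigr)_{v,w}$, indexed by words, is symmetric and positive semidefinite.
\end{enumerate}
If they hold, no $(\delta,0)$-secure protocol has $\delta<1-1/|\K|$. If they fail, two messages achieve a positive rate. For rational $P$ they can be tested in polynomial time.
\end{theorem}

Call a tuple $(A_y)$ of real $d\times d$ matrices with sum $I$ {\it tensor-stable} if $A_\beta$ is nonsingular for every $n$ and every $\beta:\Y^n\to\C$ with $\re\beta>0$. The following theorem is proved in Section IV.

\begin{theorem}\label{thm:matrix}
A tuple of real $d\times d$ matrices with sum $I$ is tensor-stable if and only if, in some real basis, it is block upper triangular with symmetric positive semidefinite diagonal blocks.
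\end{theorem}

\medskip
{\it Proof of Theorem \ref{thm:main}.} The argument has four parts.
\begin{enumerate}
\item If (a) holds, the tuple is tensor-stable by Lemma \ref{lem:perron} below. Theorem \ref{thm:matrix} then gives (b), because the $A_y$ are nonsingular.
\item If (b) holds and $b\ge0$ is nonzero, then $A_b$ is block triangular in the lexicographic order of the tensor blocks. Its diagonal blocks are positive definite. So $M_b=A_bP_{XZ}^{\otimes n}$ is nonsingular, there is no witness, and (a) holds.
\item Lemma \ref{lem:trace} below gives the equivalence of (b) and (c), and the algorithm.
\item The statements about protocols follow from Proposition \ref{prop:wit}.
\end{enumerate}

A singular $A_\beta$ supplies a vector that is invisible to Eve, but that vector may be invisible to Bob too. The next lemma overcomes this.

\begin{lemma}\label{lem:perron}
If $P$ is regular and $(A_y)$ is not tensor-stable, then $C_0(P)>0$.
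\end{lemma}
\begin{IEEEproof}
Let $vA_\beta=0$, where $v\ne0$ is a row vector and $\re\beta>0$ on $\Y^n$. Put $e:=P_X^{\otimes n}$. The span of the $A_{\by}$ contains every matrix $I\otimes\cdots\otimes A_y\otimes\cdots\otimes I$. By regularity, no proper subspace that is invariant under all $A_{\by}$ contains $e$.

Choose $s>0$ so small that $c:=1-s\beta$ satisfies $|c|<1$, and choose $t$ with $0<t<1-\max|c|^2$. On Hermitian matrices, define
\[
\Psi(G):=A_c^*GA_c+t\sum_{\by}A_{\by}^TGA_{\by}.
\]
This map preserves the positive semidefinite cone. Since $vA_c=v$, we have $\Psi(v^*v)\succeq v^*v$. Iterating shows that the spectral radius $\rho$ of $\Psi$ is at least $1$. By Fact \ref{fact:pf} in Appendix A, there is a nonzero $G\succeq0$ with $\Psi(G)=\rho G$.

If $G\xi=0$, then $\xi^*\Psi(G)\xi=0$, and hence $GA_{\by}\xi=0$ for all $\by$. Thus $\ker G$ is a proper invariant subspace. It does not contain $e$, so $e^TGe>0$.

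Now define a function on $\Y^{2n}$ by
\[
\gamma(\by,\by'):=\rho-\overline{c(\by)}\,c(\by')-t\,1_{\{\by=\by'\}}.
\]
Then $\re\gamma>0$ and $\sum_{\by,\by'}\gamma(\by,\by')A_{\by}^TGA_{\by'}=\rho G-\Psi(G)=0$. The row vector $u(\bx,\bx'):=G(\bx,\bx')$ therefore satisfies $uA_\gamma=0$, and so $uM_\gamma=0$. Finally, $uP_{XY}^{\otimes2n}\one=e^TGe\ne0$. Lemma \ref{lem:complex} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:trace}
Conditions (b) and (c) are equivalent, and (c) can be tested in polynomial time for rational $P$.
\end{lemma}
\begin{IEEEproof}
Under (b), let $B_y$ be the block diagonal part of $A_y$. The entries in (c) equal $\tr(B[v]^TB_yB[w])$, and (c) follows.

Assume (c), and let ${\cal F}$ be the real algebra of linear combinations of words. Summing over $y$ shows that $\langle p,q\rangle:=\tr(A[\tilde p]A[q])$ is a symmetric positive semidefinite form on ${\cal F}$. Its null space is the two-sided ideal
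\[
{\cal J}=\{q:\ \tr(A[p]A[q])=0\text{ for all }p\}.
\]
By (c), left multiplication by each letter is self-adjoint and positive semidefinite on the finite-dimensional inner product space ${\cal F}/{\cal J}$.

Put the tuple in block triangular form with irreducible diagonal blocks. For $q\in{\cal J}$, all positive powers of $A[q]$ have trace zero, so $A[q]$ is nilpotent. Each block generates a simple algebra (Fact \ref{fact:simple}), so ${\cal J}$ acts as zero on it.

Applying ${\cal F}$ to a nonzero vector of a block therefore exhibits that block as a quotient of the left module ${\cal F}/{\cal J}$. The orthogonal complement of the kernel is invariant and is isomorphic to the block. An orthonormal basis of it makes the block symmetric and positive semidefinite for every $y$. Nonsingularity of the $A_y$ gives (b).

To test (c), it suffices to use words $w$ whose pairs $(A[w],A[\tilde w])$ form a basis of the span of all such pairs. Prefixing a letter acts linearly on the pairs. Breadth-first search thus finds at most $2d^2$ such words, each of length less than $2d^2$. It remains to test $|\Y|$ rational matrices of polynomial size for symmetry and positive semidefiniteness.
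\end{IEEEproof}

\subsection{Non-equivalence}
Perfect and statistical secrecy differ in feasibility already for the standard example of key agreement.

\begin{proposition}\label{prop:sat}
Suppose that $X,Y,Z$ are conditionally independent given a finite random variable $R$, and that the distributions $P_{Z|R=r}$ are linearly independent. Then $C_0(P)=0$.
\end{proposition}
\begin{IEEEproof}
If $uM_b=0$, linear independence gives
\[
\mathbb E[u(X^n)\mid\mathbf r]\ \mathbb E[b(Y^n)\mid\mathbf r]=0
\]
for every sequence $\mathbf r$ of positive probability. As $b\ge0$, it follows that $\mathbb E[u(X^n)\mid\mathbf r]\,b(\by)\Pr\{\by\mid\mathbf r\}=0$ for every $\by$. Averaging over $\mathbf r$ gives $b(\by)uM_{\by}\one=0$. So there is no witness.
\end{IEEEproof}

In Maurer's satellite source, a uniform bit reaches the three parties through independent binary symmetric channels with crossover probabilities in $(0,1/2)$. It has $C(P)>0$ \cite{Maurer}, while Proposition \ref{prop:sat} gives $C_0(P)=0$.

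\subsection{Lower Bounds on the Number of Samples}
Feasibility cannot be decided by examining protocols up to a length that depends only on the alphabets.

\begin{corollary}\label{cor:binary}
Let $P$ be a regular source on $\{0,1\}^3$, and put $D:=M_1M_0^{-1}$. Then $C_0(P)=0$ if and only if both eigenvalues of $D$ are real and positive. If the eigenvalues are $re^{\pm\ii\theta}$ with $r>0$ and $0<\theta<\pi$, the least number of samples in a $(\delta,0)$-secure protocol with $\delta<1-1/|\K|$ is $\lceil\pi/\theta\rceil$.
\end{corollary}
\begin{IEEEproof}
We have $A_0=(I+D)^{-1}$ and $A_1=I-A_0$. Condition (b) holds exactly when the eigenvalues of $A_0$ lie in $(0,1)$. This proves the first statement.

For the second, let $|\by|$ denote Hamming weight. The eigenvalues of $M_b(M_0^{-1})^{\otimes n}$ are
\[
\sum_{\by}b(\by)\,r^{|\by|}\exp\Bigl(\ii\theta\sum_j\sigma_jy_j\Bigr),\qquad\sigma\in\{\pm1\}^n.
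\]
For fixed $\sigma$, the phases lie in an interval of length $n\theta$. If $n\theta<\pi$, no such sum vanishes for a nonzero $b\ge0$. Hence there is no witness of length $n$.

Suppose that $n\theta\ge\pi$, and put $\lambda:=re^{\ii\theta}$. No open half-plane bounded by a line through $0$ contains all of $1,\lambda,\ldots,\lambda^n$. So $\sum_{\by}b(\by)\lambda^{|\by|}=0$ for some nonzero $b\ge0$. Take $v\ne0$ with $vD=\lambda v$. Then
\[
v^{\otimes n}M_b=0,\qquad v^{\otimes n}M_{\by}\one=\lambda^{|\by|}(vM_0\one)^n.
\]
The last quantity is nonzero, because $v$ and $\bar v$ are linearly independent and $M_0\one$ is a nonzero real vector. This gives a witness of length $n$.
\end{IEEEproof}

Arbitrarily small $\theta$ occur. Take a nonsingular $M_0$ with positive entries, let $D$ be a small rotation, put $M_1=DM_0$, and normalize.

\section{Tensor-Stable Matrices: Proof of Theorem \ref{thm:matrix}}
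If the tuple has the stated form and $\re\beta>0$, each diagonal block of $A_\beta$ has Hermitian part at least $(\min\re\beta)I$. So $A_\beta$ is nonsingular.

For the converse, take a maximal chain of common invariant subspaces of $\R^d$. Each diagonal block is an irreducible tuple $(B_y)$ with sum $I$. It is tensor-stable, since $B_\beta$ is a diagonal block of the block triangular matrix $A_\beta$. We may therefore assume for the rest of this section that {\it $(A_y)$ is tensor-stable and irreducible over $\R$}.

For any complex function $h$ on $\Y^n$ we have $\mu I-A_h=A_{\mu-h}$. Hence
\begin{equation}\label{eq:spec}
\re\mu\le\max\re h\qquad\text{for every eigenvalue $\mu$ of $A_h$.}
\end{equation}
Let $L$ be the real span of the $A_y$, and let $L_n:=L^{\otimes n}=\{A_h:h\text{ real}\}$. Applying (\ref{eq:spec}) to $\pm\ii h$ and to $-h$ shows that every matrix in $L_n$ has real spectrum, and that each $A_y$ has nonnegative spectrum. This settles $d=1$, so let $d\ge2$.

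It remains to make the $A_y$ symmetric simultaneously. We proceed in four steps:
\begin{enumerate}
\item every matrix in $L$ is diagonalizable (Lemma \ref{lem:diag});
\item some $A_y$ couples two eigenspaces of a suitable $H\in L$ in both directions (Lemma \ref{lem:couple});
\item this coupling simulates arbitrary symmetric matrix coefficients (Lemma \ref{lem:gadget});
\item a separation argument then gives an inner product for which all $A_y$ are self-adjoint (Lemma \ref{lem:sym}).
\end{enumerate}

\begin{lemma}\label{lem:diag}
Every $H\in L$ is diagonalizable over $\R$.
\end{lemma}
\begin{IEEEproof}
Let $H=A_h$, $\Phi:=\sum_yA_y\otimes A_y$ and $K:=H\otimes I-I\otimes H$. For real $\tau$, the matrix $\Phi+\ii\tau K$ has coefficient function $1_{\{y=y'\}}+\ii\tau(h(y)-h(y'))$. By (\ref{eq:spec}),
\[
|\tr\exp(\Phi+\ii\tau K)|\le ed^2.
\]
Put $U_s:=\exp(\ii sH)$, so that $\exp(\ii sK)=U_s\otimes\overline{U_s}$. For a word $w=y_1\cdots y_k$, define
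\[
g_w(s_0,\ldots,s_k):=\tr(U_{s_0}A_{y_1}U_{s_1}\cdots A_{y_k}U_{s_k}).
\]
Let $\Delta_k:=\{s\in\R_{\ge0}^{k+1}:\sum_js_j=1\}$, with measure $ds_1\cdots ds_k$. The Dyson expansion gives
\[
\tr\exp(\Phi+\ii\tau K)=\sum_{k\ge0}\ \sum_{|w|=k}\int_{\Delta_k}|g_w(\tau s)|^2\,ds.
\]
Every term is nonnegative, and hence is at most $ed^2$. Fix $w$, multiply its term by $\tau^k$, and integrate over $0\le\tau\le(k+1)T$. The result bounds the integral of $|g_w|^2$ over $[0,T]^{k+1}$. Rescaling, we obtain
\begin{equation}\label{eq:ms}
\sup_{T>0}\int_{[0,1]^{k+1}}|g_w(Ts)|^2\,ds<\infty.
\end{equation}

Write the Jordan decomposition as $H=\sum_\lambda(\lambda\Pi_\lambda+N_\lambda)$, where all $\lambda$ are real. Then
\[
U_{Ts}=\sum_\lambda\sum_{j<d}\frac{(\ii T)^j}{j!}\,s^je^{\ii\lambda Ts}\,N_\lambda^j\Pi_\lambda.
\]
By the Riemann--Lebesgue lemma, the Gram matrix of the functions $s^je^{\ii\lambda Ts}$ on $[0,1]$ converges as $T\to\infty$ to a direct sum of Hilbert matrices. This limit is positive definite. The Gram matrix of their products on $[0,1]^{k+1}$ is a tensor power, so it has a positive definite limit too.

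Thus (\ref{eq:ms}) implies that the coefficients of $g_w(Ts)$ in these products stay bounded as $T\to\infty$. The coefficient of $s_0\prod_le^{\ii\lambda_lTs_l}$ is
\[
\ii T\,\tr(N_{\lambda_0}A_{y_1}\Pi_{\lambda_1}\cdots A_{y_k}\Pi_{\lambda_k}),
\]
so this trace is zero. Summing over $\lambda_1,\ldots,\lambda_k$ gives $\tr(N_{\lambda_0}A[w])=0$ for every $w$. Since $N_{\lambda_0}$ is a real polynomial in $H$, Fact \ref{fact:simple} gives $N_{\lambda_0}=0$.
\end{IEEEproof}

Fix $H\in L$ with the largest possible number $q$ of distinct eigenvalues. Denote these by $\lambda_1,\ldots,\lambda_q$, with eigenspaces $E_i$ and spectral projections $\Pi_i$. For every $A\in L$ there are real numbers $a_i(A)$ with
\begin{equation}\label{eq:scalar}
\Pi_iA\Pi_i=a_i(A)\Pi_i.
\end{equation}
Indeed, for small real $t$, the matrix $H+tA$ is diagonalizable and, by maximality of $q$, has just one distinct eigenvalue $\lambda_i(t)$ near $\lambda_i$. This eigenvalue and its Riesz projection $\Pi_i(t)$ are smooth in $t$. Differentiate $(H+tA)\Pi_i(t)=\lambda_i(t)\Pi_i(t)$ at $0$ and multiply on the left by $\Pi_i$ to obtain (\ref{eq:scalar}).

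Let $F\in L_n$ be diagonalizable, and let $\Pi$ be its spectral projection onto $\ker F$. The {\it compression} of $B\in L_n$ is $\Pi B\Pi$, acting on $\ker F$. By Proposition \ref{prop:compress} in Appendix B, every such compression has real spectrum. Below, $A^{(l)}$ denotes $A$ acting on the $l$-th tensor factor.

\begin{lemma}\label{lem:couple}
There are $y$ and $i\ne j$ with $\tr(\Pi_iA_y\Pi_jA_y)\ne0$.
\end{lemma}
\begin{IEEEproof}
Suppose not, and take an even $m\ge q$. Choose real $c_1,\ldots,c_m$ with sum zero such that $\sum_lc_l\lambda_{i_l}\ne0$ unless $i_1=\cdots=i_m$. This only requires avoiding finitely many proper subspaces of the sum-zero hyperplane. The matrix $F:=\sum_lc_lH^{(l)}\in L_m$ is diagonalizable, with kernel $\bigoplus_iE_i^{\otimes m}$.

For $0\le l<q$, the matrix $H^{\otimes l}\otimes I^{\otimes(m-l)}$ acts on $E_i^{\otimes m}$ as $\lambda_i^l$. By interpolation, a real combination of these matrices acts on each $E_i^{\otimes m}$ as $a_i(A_y)^m$. Subtract this combination from $A_y^{\otimes m}$. By (\ref{eq:scalar}), the compression of the difference is
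\[
B_y:=\sum_{i\ne j}(\Pi_iA_y\Pi_j)^{\otimes m}.
\]
All real combinations of the $B_y$ have real spectrum, so $B\mapsto\tr B^2$ is a positive semidefinite quadratic form on their span. By assumption,
\[
\tr B_y^2=\sum_{i\ne j}\bigl(\tr(\Pi_iA_y\Pi_jA_y)\bigr)^m=0.
\]
The form therefore vanishes on the whole span. Hence $B:=\sum_yB_y$ has only zero eigenvalues. For $k\ge2$ it follows that
\[
0=\tr B^k=\sum\bigl(\tr(\Pi_{i_1}A_{y_1}\Pi_{i_2}A_{y_2}\cdots\Pi_{i_k}A_{y_k})\bigr)^m.
\]
The sum runs over all $y_1,\ldots,y_k$ and all index sequences in which cyclically adjacent indices differ. As $m$ is even, every trace in it is zero.

By (\ref{eq:scalar}), equal adjacent indices can be merged at the cost of a scalar. So the same traces vanish whenever the indices are not all equal. Take $i_1=i$ and $i_2=j\ne i$, and sum over the other indices. This gives $\tr(\Pi_iA_y\Pi_jA[w])=0$ for every word $w$.

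By Fact \ref{fact:simple}, $\Pi_iA_y\Pi_j=0$. Thus $A_y=\sum_ia_i(A_y)\Pi_i$, and every eigenvector of $H$ spans a common invariant line. This contradicts irreducibility, since $d\ge2$.
\end{IEEEproof}

\begin{lemma}\label{lem:gadget}
For every $k\ge2$ and all real symmetric $k\times k$ matrices $S_{yy'}$, the matrix $\sum_{y,y'}A_y\otimes A_{y'}\otimes S_{yy'}$ has real spectrum.
\end{lemma}
\begin{IEEEproof}
Take $A=A_y$ and $i\ne j$ from Lemma \ref{lem:couple}, and write $a_i=a_i(A)$ and $a_j=a_j(A)$. The map $\Pi_iA\Pi_jA$ on $E_i$ has nonzero trace. So it has an eigenvalue $\mu\ne0$ with an eigenvector $\xi$, both possibly complex. Put $\xi':=\Pi_jA\xi$. Then $\Pi_iA\xi'=\mu\xi$, and in particular $\xi'\ne0$.

For real $\zeta$, consider the diagonalizable matrix
\[
F:=(\zeta I-H)^{\otimes k}-(\zeta-\lambda_j)(\zeta-\lambda_i)^{k-1}I\in L_k.
\]
Distinct multisets of eigenvalues of $H$ give distinct polynomials in $\zeta$. So we can fix $\zeta$ such that $\ker F$ is the sum of the $k$ tensor products having one factor $E_j$ and all other factors $E_i$.

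Let $w_l$ be the tensor with $\xi'$ in position $l$ and $\xi$ elsewhere. The vectors $w_1,\ldots,w_k$ are linearly independent. Let ${\cal W}$ be their complex span. Two kinds of compressions preserve ${\cal W}$.
\begin{itemize}
\item The compression of $(H^{(l)}-\lambda_iI)/(\lambda_j-\lambda_i)$ fixes $w_l$ and annihilates every other $w_p$.
\item For $l\ne l'$, the compression of $A^{(l)}A^{(l')}$ acts, by (\ref{eq:scalar}), as
\[
w_l\mapsto a_ia_jw_l+\mu w_{l'},\qquad w_{l'}\mapsto a_ia_jw_{l'}+\mu w_l,\qquad w_p\mapsto a_i^2w_p\quad(p\ne l,l').
\]
\end{itemize}
Real combinations of these give every real diagonal matrix on ${\cal W}$. They also give the matrix whose only nonzero entries are $\mu$ in positions $(l,l')$ and $(l',l)$. That matrix has eigenvalue $\mu$, so $\mu$ is real. Consequently, every real symmetric matrix is the restriction to ${\cal W}$ of the compression of some element of $L_k$.

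Choose such an element $B_{yy'}$ for each $S_{yy'}$. Compress $\sum_{y,y'}A_y\otimes A_{y'}\otimes B_{yy'}\in L_{k+2}$ to the kernel of $I\otimes I\otimes F$. The result has real spectrum. Its restriction to the invariant subspace $\C^d\otimes\C^d\otimes{\cal W}$ is the matrix in the statement.
\end{IEEEproof}

\begin{lemma}\label{lem:sym}
There is a real symmetric positive definite $G$ such that every $GA_y$ is symmetric.
\end{lemma}
\begin{IEEEproof}
Let ${\cal N}$ be the space of real symmetric $G$ for which all $GA_y$ are symmetric. Equivalently, $\tr(GA_y\Omega)=0$ for all $y$ and all antisymmetric $\Omega$. Within the symmetric matrices, ${\cal N}^\perp$ therefore consists of the symmetric parts of the sums $\sum_yA_y\Omega_y$ with antisymmetric $\Omega_y$.

Suppose that ${\cal N}$ contains no nonzero positive semidefinite matrix. Separating ${\cal N}$ from the compact convex set $\{G\succeq0:\tr G=1\}$ gives a positive definite $Q\in{\cal N}^\perp$. So $\sum_yA_y\Omega_y=Q+\Omega$ for some antisymmetric $\Omega_y$ and $\Omega$. Since $\sum_yA_y=I$, we may subtract $\Omega$ from every $\Omega_y$ and assume that $\Omega=0$.

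The antisymmetric matrices $\Omega'_y:=Q^{-1/2}\Omega_yQ^{-1/2}$ satisfy $\sum_yA_yQ^{1/2}\Omega'_y=Q^{1/2}$. Hence $\sum_yA_y\otimes(\Omega'_y)^T$ has eigenvalue $1$. Define real antisymmetric matrices
\[
\Theta_y:=(\Omega'_y)^T\otimes I_2+I_d\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $\sum_yA_y\otimes\Theta_y$ has eigenvalue $1+\ii$, and its tensor square has eigenvalue $2\ii$. Up to the order of the factors, this square is
\[
\sum_{y,y'}A_y\otimes A_{y'}\otimes(\Theta_y\otimes\Theta_{y'}).
\]
Each $\Theta_y\otimes\Theta_{y'}$ is real symmetric, which contradicts Lemma \ref{lem:gadget}.

So ${\cal N}$ contains a nonzero $G\succeq0$. As $GA_y=A_y^TG$, its kernel is invariant. By irreducibility, $G$ is positive definite.
\end{IEEEproof}

The matrices $G^{1/2}A_yG^{-1/2}$ are symmetric and have nonnegative spectrum. This proves Theorem \ref{thm:matrix}, and with it Theorem \ref{thm:main}.

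\section{Generic Sources: Possibility and Impossibility Results}
``Almost every'' refers to Lebesgue measure on the simplex of distributions over $\X\times\Y\times\Z$. Scaling $P$ by a positive constant does not affect witnesses. It therefore suffices to show that the exceptional tensors lie in a null subset of $\R^{\X\times\Y\times\Z}$.

\begin{theorem}\label{thm:generic}
Let $d=|\X|$, $\ell=|\Y|$ and $m=|\Z|$.
\begin{enumerate}
\item[(i)] If $d,\ell\ge3$ and $m\le d$, then $C_0(P)>0$ for all $P$ outside a proper algebraic subset.
\item[(ii)] If $m>d\ge3$ and $\ell\ge2(m-d)+2\log_2(m+1)+7$, then $C_0(P)>0$ for almost every $P$.
\item[(iii)] If $m\ge d+\ell-1$, then $C_0(P)=0$ for almost every $P$.
\end{enumerate}
\end{theorem}

Part (ii) uses the following lemma, which is proved in Appendix C.

\begin{lemma}\label{lem:top}
Under the hypotheses of (ii), let $(M_y)_{y\in\Y}$ be arbitrary real $d\times m$ matrices. Then there are a nonzero $h\in\R^{\Y}$ and a real $2\times d$ matrix $U$ of rank two with $UM_h=0$.
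\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:generic}]
First, we prove (i). Let $1,2,3$ be three letters of $\Y$. Suppose that $m<d$. The linear map $P\mapsto(P_{XZ},M_1\one)$ is onto. Hence $M_1\one$ lies outside the column space of $P_{XZ}$, except on a proper algebraic subset, and Proposition \ref{prop:wit} applies.

Suppose that $m=d$. Among real tensors, $A_1$, $A_2$ and the nonsingular matrix $P_{XZ}$ can be prescribed arbitrarily, since $M_3$ absorbs the difference. Consider the homogeneous rational functions
\[
\det P_{XZ},\quad \det M_y,\quad \det[P_X,A_1P_X,\ldots,A_1^{d-1}P_X],\quad
\tr(A_1^2A_2^2A_1A_2)-\tr(A_2A_1A_2^2A_1^2).
\]
None is identically zero. For the last one, take $A_1=\operatorname{diag}(0,1,2)$ and let $A_2$ be a cyclic permutation matrix of order three, both padded with zeros. The two traces are then $2$ and $4$ in some order.

If all these functions are nonzero, $P$ is regular. It also violates (b), because under (b) the trace of a word is unchanged by reversal. Theorem \ref{thm:main} gives $C_0(P)>0$.

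Next, we prove (ii). Let $u_1,u_2$ denote the rows of $U$. For each $y$, let ${\cal O}_y$ be the open set of pairs $(U,h)$ such that $U$ has rank two and $h$ is not a multiple of the indicator of $y$. On ${\cal O}_y$, define
\[
f(U,h):=UM_h\in\R^{2m},\qquad f_y(U,h):=(UM_h,\ u_1M_y\one)\in\R^{2m+1}.
\]
For fixed $(U,h)\in{\cal O}_y$, both are surjective linear functions of $P$, because $M_h$ and $M_y$ can be prescribed independently. By Fact \ref{fact:sard}, for almost every $P$, zero is a regular value of $f$ and of $f_y$ on ${\cal O}_y$ for every $y$. Fix such a $P$.

Lemma \ref{lem:top} gives a zero of $f$, which lies in some ${\cal O}_y$. We may assume that $u_1M_y\one\ne0$ there. Otherwise the point is a zero of $f_y$, where $f_y$ is a submersion, and a nearby zero of $f$ has this property.

Now consider the equation
\[
(u_1+\ii u_2)(M_h-\ii\eta P_{XZ})=0,\qquad\eta\in\R.
\]
At $\eta=0$, its $2m$ real components are those of $f$. Since $f$ is a submersion at our point, the implicit function theorem gives a nearby solution for small $\eta>0$. Put $u:=u_1+\ii u_2$ and $\beta:=\eta+\ii h$. Then $uM_\beta=0$, $\re\beta>0$ and $uM_y\one\ne0$. Lemma \ref{lem:complex} gives $C_0(P)>0$.

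Finally, we prove (iii), following the method of \cite{CCH}. Let ${\cal V}_n$ be the set of complex tensors for which $uM_b=0$ has a solution of length $n$ with $u$ and $b$ complex and nonzero. It is the projection of a closed algebraic set along a product of projective spaces, so it is Zariski closed.

Number each alphabet from $0$ and consider the tensor $1_{\{x+y=z\}}$, which fits because $m\ge d+\ell-1$. For this tensor, $uM_b$ lists the coefficients of the product of two nonzero polynomials in $n$ variables. It is therefore nonzero, and ${\cal V}_n$ is a proper subset. The real points of $\bigcup_n{\cal V}_n$ form a null set, and outside this set there is no witness.
\end{IEEEproof}

\begin{corollary}\label{cor:equal}
Let $|\X|=|\Y|=d\ge3$. If $|\Z|\le\max\{d,\ 3d/2-\log_2d-5\}$, then $C(P)\ge C_0(P)>0$ for almost every $P$. If $|\Z|\ge2d-1$, then $C_0(P)=0$ for almost every $P$.
\end{corollary}
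\begin{IEEEproof}
If $d<m\le3d/2-\log_2d-5$, then $m+1\le2d$, and so $2(m-d)+2\log_2(m+1)+7\le d-1$. Each case now follows from Theorem \ref{thm:generic}.
\end{IEEEproof}

\begin{remark}
Interaction is necessary on an open set, even for statistical secrecy. Let all three alphabets have size $d\ge3$. Start from $P(x,y,z)=V(x|z)V(y|z)/d$, where $V$ is a nonsingular channel with positive entries. For every nearby source, $P_{XZ}^{-1}P_{XY}$ and $P_{YZ}^{-1}P_{YX}$ are stochastic matrices. Eve can then simulate either party's observation as seen by the other, so both one-way capacities vanish \cite{AC}. Nevertheless, almost every such source has $C_0(P)>0$.
\end{remark}

\begin{remark}
In the positive range of Corollary \ref{cor:equal}, each of the two keys can be made perfectly secret for almost every source. Run the protocol again on fresh samples with the roles exchanged, and add the two keys in a common group. Each output then has a summand that is uniform and independent of the other summand and Eve's view. This does not assert joint independence of $(K_A,K_B)$ from Eve's view.
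\end{remark}

\section{Conclusion}
For regular sources, the only obstruction to key agreement with zero leakage is a block triangular form of the normalized slices with symmetric positive definite diagonal blocks. Maurer's satellite source admits no perfectly secret key. In contrast, almost every source on three alphabets of the same size $d\ge3$ yields such keys with two messages. For large $d$, this remains true when Eve's alphabet has up to $3d/2-\log_2d-5$ letters, and it fails for almost every source from $2d-1$ letters on.

We have not determined the value of $C_0(P)$ when it is positive. The range between these two alphabet sizes remains open, as does a finite criterion for all sources that are not regular. Our protocols also rely on exact knowledge of $P$.

\section*{Appendix A: Standard Facts}
\begin{fact}[Wedderburn]\label{fact:simple}
A subalgebra ${\cal A}$ of $\R^{d\times d}$ that contains $I$ and acts irreducibly on $\R^d$ is simple. In particular, if $N\in{\cal A}$ and $\tr(NW)=0$ for all $W\in{\cal A}$, then $N=0$, because such $N$ form an ideal that does not contain $I$.
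\end{fact}

\begin{fact}[Perron--Frobenius for cones \cite{BP}]\label{fact:pf}
Suppose that a linear map of a finite-dimensional real space preserves a closed pointed convex cone with nonempty interior. Then its spectral radius is an eigenvalue, with an eigenvector in the cone.
\end{fact}

\begin{fact}[Parametric transversality \cite{GP}]\label{fact:sard}
Let ${\cal O}$ be an open subset of a Euclidean space. If zero is a regular value of a smooth map $f:\R^N\times{\cal O}\to\R^r$, then zero is a regular value of $f(P,\cdot)$ for almost every $P\in\R^N$.
\end{fact}

\begin{fact}[Complex $K$-theory \cite{Adams,Atiyah,AS}]\label{fact:K}
The following hold.
\begin{enumerate}
\item If a complex vector bundle $E$ over a compact space has a nowhere vanishing section, then $\sum_j(-1)^j[\Lambda^jE^*]=0$.
\item Let $\xi$ be the complexified tautological line bundle on $\R P^{\ell-1}$. Then $\sigma:=1-[\xi]$ satisfies $\sigma^2=2\sigma$ and has additive order $2^{\lfloor(\ell-1)/2\rfloor}$.
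\item For a smooth complex projective variety $Q$ and a compact manifold $B$, there is a $K(B)$-linear push-forward $K(Q\times B)\to K(B)$. It sends the pull-back of a holomorphic bundle $E$ on $Q$ to the holomorphic Euler characteristic $\chi(Q,E)$.
\end{enumerate}
\end{fact}

\section*{Appendix B: A Technical Proposition}
\begin{proposition}\label{prop:compress}
Let $F$ and $B$ be real square matrices. Suppose that $F$ is diagonalizable over $\R$ and that $\tau F+B$ has real spectrum for all $\tau>0$. Then the compression of $B$ to $\ker F$ has real spectrum.
\end{proposition}
\begin{IEEEproof}
Choose a basis in which $F=\operatorname{diag}(0,F_1)$, with $F_1$ nonsingular of size $r$. The compression is the upper left block $B_0$ of $B$. As $\tau\to\infty$,
\[
\tau^{-r}\det(zI-\tau F-B)\longrightarrow\det(-F_1)\det(zI-B_0)
\]
coefficientwise in $z$. The limit is a nonzero polynomial. By Hurwitz's theorem, its zeros are limits of real numbers.
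\end{IEEEproof}

\section*{Appendix C: Proof of Lemma \ref{lem:top}}
Let $Q\subset\C P^{d-1}$ be the smooth quadric $\sum_xu(x)^2=0$. For $[u]\in Q$, the real and imaginary parts of $u$ are orthogonal and have equal nonzero length. It therefore suffices to find $[u]\in Q$ and a real $h\ne0$ with $uM_h=0$.

Suppose that there are none. Then $(u,h)\mapsto uM_h$ is a nowhere vanishing section of $({\cal O}(1)\otimes\xi)^{\oplus m}$ on $Q\times\R P^{\ell-1}$. Put $t:=1-[{\cal O}(-1)]$. By Fact \ref{fact:K},
\begin{equation}\label{eq:euler}
0=\bigl(t+\sigma(1-t)\bigr)^m=t^m+\sigma\,p(t),\qquad p(t):=\frac{(2-t)^m-t^m}{2}\in\mathbb Z[t].
\end{equation}

On $\C P^{d-1}$, the class $t^j$ has Euler characteristic $1$ for $j\le d-1$, and it vanishes for larger $j$. Hence, for any integer polynomial $g$, the number $\chi(\C P^{d-1},(1-t)g(t))$ is the coefficient of $t^{d-1}$ in $g$. The structure sheaf of $Q$ has class $1-(1-t)^2=t(2-t)$. So $\chi(Q,(1-t)g(t))$ is the coefficient of $t^{d-2}$ in $(2-t)g(t)$.

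Multiply (\ref{eq:euler}) by $1-t$ and push forward to $\R P^{\ell-1}$. The terms $t^m$ contribute nothing, since $m>d$. We obtain
\[
2^{m-d+2}\binom{m+1}{d-2}\,\sigma=0.
\]
By Kummer's theorem, a power of two dividing $\binom{m+1}{d-2}$ is at most $m+1$. The order of $\sigma$ therefore gives
\[
\Bigl\lfloor\frac{\ell-1}{2}\Bigr\rfloor\le m-d+2+\log_2(m+1).
\]
The left side is at least $(\ell-2)/2\ge m-d+\frac52+\log_2(m+1)$. This contradiction proves the lemma.

\begin{thebibliography}{99}
\bibitem{Adams} J. F. Adams, ``Vector fields on spheres,'' {\it Ann. of Math.}, vol. 75, 1962.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' {\it IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{Atiyah} M. F. Atiyah, {\it K-Theory}. Benjamin, 1967.
\bibitem{AS} M. F. Atiyah and I. M. Singer, ``The index of elliptic operators IV,'' {\it Ann. of Math.}, vol. 93, 1971.
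\bibitem{BY} T. Berger and R. W. Yeung, ``Multiterminal source encoding with encoder breakdown,'' {\it IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{BP} A. Berman and R. J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{CMM} F. P. Calmon, A. Makhdoumi, and M. M\'edard, ``Fundamental limits of perfect privacy,'' in {\it Proc. IEEE ISIT}, 2015.
\bibitem{CD} L. Chen and D. \v{Z}. Djokovi\'c, ``Distillability and PPT entanglement of low-rank quantum states,'' {\it J. Phys. A}, vol. 44, 2011.
\bibitem{CCH} T. S. Cubitt, J. Chen, and A. W. Harrow, ``Superactivation of the asymptotic zero-error classical capacity of a quantum channel,'' {\it IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{CM} T. S. Cubitt and A. Montanaro, ``Complexity classification of local Hamiltonian problems,'' {\it SIAM J. Comput.}, vol. 45, 2016.
\bibitem{FFL} D. Falikman, S. Friedland, and R. Loewy, ``On spaces of matrices containing a nonzero matrix of bounded rank,'' {\it Pacific J. Math.}, vol. 207, 2002.
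\bibitem{GGK} A. Gohari, O. G\"unl\"u, and G. Kramer, ``Coding for positive rate in the source model key agreement problem,'' arXiv:1709.05174.
\bibitem{GP} V. Guillemin and A. Pollack, {\it Differential Topology}. Prentice-Hall, 1974.
\bibitem{IOS} M. Iwamoto, K. Ohta, and J. Shikata, ``Security formalizations and their relationships for encryption and key agreement in information-theoretic cryptography,'' arXiv:1410.1120, 2014.
\bibitem{KKR} J. Kempe, A. Kitaev, and O. Regev, ``The complexity of the local Hamiltonian problem,'' {\it SIAM J. Comput.}, vol. 35, 2006.
\bibitem{Lax} P. D. Lax, ``Differential equations, difference equations and matrix theory,'' {\it Comm. Pure Appl. Math.}, vol. 11, 1958.
\bibitem{Maurer} U. Maurer, ``Secret key agreement by public discussion from common information,'' {\it IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{MW} U. Maurer and S. Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in {\it Proc. EUROCRYPT}, 2000.
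\bibitem{MCS} M. Mukherjee, S. Chatterjee, and A. Sethi, ``Perfect secret key generation for a class of hypergraphical sources,'' arXiv:2601.10697, 2026.
\bibitem{NN} S. Nitinawarat and P. Narayan, ``Perfect omniscience, perfect secrecy, and Steiner tree packing,'' {\it IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{OW} A. Orlitsky and A. Wigderson, ``Secrecy enhancement via public discussion,'' in {\it Proc. IEEE ISIT}, 1993.
\bibitem{PGR} J. Pauwels, N. Gisin, and R. Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{RG} B. Rassouli and D. G\"und\"uz, ``On perfect privacy,'' {\it IEEE J. Sel. Areas Inf. Theory}, vol. 2, 2021.
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' {\it Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{Volcic} J. Vol\v{c}i\v{c}, ``Stable noncommutative polynomials and their determinantal representations,'' arXiv:1807.05645.
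\end{thebibliography}

\end{document}
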